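\documentclass[aps,pre,onecolumn,longbibliography]{revtex4-1}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A sharp factor-two bound on the in-degrees for fully locked gamma oscillations\\ in inhibitory quadratic integrate-and-fire networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
One population of inhibitory quadratic integrate-and-fire neurons can sustain a fast, tonic gamma rhythm alongside a slower one. This coexistence has been explained with a mean-field model based on Lorentzian in-degrees. We ask which bounded in-degree distributions can carry the fast rhythm. We consider identical supra-threshold neurons with undelayed exponential synapses, in the degree-based mean field. We prove that if all neurons fire once per cycle, then the largest in-degree is less than twice the harmonic mean of the in-degrees. This holds for every drive, coupling strength and synaptic time. Conversely, under this condition a stable locked state exists at every drive and coupling strength, for all sufficiently short synaptic times. The same threshold holds in random networks of $N$ neurons with in-degrees at least a power of $N$, at fixed total coupling. For regular in-degree densities and fast synapses, a second factor-two condition, on the smallest in-degree, decides the spectral stability of the asynchronous state, apart from a borderline case. The two conditions are compatible, and together they give a coexistence of the two states that persists as the synaptic time tends to zero.
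\end{abstract}

\maketitle

\section{Introduction}

How much disorder a population of oscillators can tolerate while remaining locked is a basic question about collective dynamics. In neuroscience it arises for gamma oscillations, which rely on networks of inhibitory interneurons \cite{buzsaki2012}. For quadratic integrate-and-fire (QIF) neurons the question is usually studied with Lorentzian disorder, because the population then obeys a few exact equations \cite{montbrio2015,devalle2017,divolo2018}.

Bi, Segneri, di Volo and Torcini \cite{bi2020} used this approach for a sparse inhibitory network whose neurons differ only in their in-degree. They found that a fast gamma rhythm with tonic, almost synchronous firing coexists with a slow rhythm with irregular firing. In their mean field (MF) the fast rhythm is a limit cycle, and the slow one corresponds to a stable focus excited by fluctuations. The coexistence occupies a window of very short synaptic times, from $0.028$ to $0.097$ ms in their main example, and below the window the limit cycle is lost. They also observed two coexisting rhythms in simulations of Erd\"os-R\'enyi networks.

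A Lorentzian, however, contains negative and arbitrarily large in-degrees. This suggests a question: \emph{which bounded in-degree distributions can carry the fast rhythm, and does it really need a minimal synaptic time?}

It is known that heterogeneity can destroy locking in pulse-coupled networks \cite{tsodyks1993,chow1998}. Denker et al.\ \cite{denker2004} showed that, with delayed pulses and heterogeneous couplings, periodic firing patterns survive until their duration becomes comparable with the delay. Ko and Ermentrout \cite{ko2008} analysed the partially locked states that distributed coupling strengths produce in phase models. A band of locked in-degrees also appears in the heterogeneous MF of Ref.~\cite{burioni2014}. Roxin \cite{roxin2011} found that broad in-degree distributions suppress inhibitory oscillations, and Laing \cite{laing2021} computed the corresponding Hopf boundaries numerically for theta neurons. Lorentzian and non-Lorentzian currents are compared in Ref.~\cite{pietras2024}. To our knowledge, no sharp locking criterion valid at arbitrary coupling strength has been given for these QIF networks.

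Here we obtain such a criterion. Let $k_{\max}$ be the largest in-degree and $k_H=\av{1/k}^{-1}$ the harmonic mean. Call a periodic state \emph{locked} if every neuron fires exactly once per period. In the degree-based MF, with undelayed exponential synapses and in-degrees bounded above and away from zero, a locked state exists for some synaptic time if and only if
\begin{equation}
k_{\max}<2\,k_H .
\label{law}
\end{equation}
The drive and the coupling strength do not enter. Necessity is proved without any small parameter and for arbitrary firing phases. It follows from an inequality between the Dirichlet and antiperiodic eigenvalues of a Hill equation. When \eqref{law} holds, a stable locked state exists for all sufficiently short synaptic times. Hence there is no minimal synaptic time, and no synapse of this type tolerates more heterogeneity than a very fast one.

We also find a companion condition for the spectral stability of the asynchronous state at short synaptic times. It forces the smallest in-degree to be less than half of the largest. Coexistence thus requires a distribution that is broad enough at its lower end and not too broad at its upper end.

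Section II defines the models and the indicators. Section III treats the asynchronous state. Section IV proves the two halves of \eqref{law}, and Sec.~V combines the results. Conclusions are drawn in Sec.~VI. Appendix A extends \eqref{law} to sparse random networks, and Appendix B constructs the return map used in the existence proofs.

\section{Methods}

\subsection{The network model}

The network of Ref.~\cite{bi2020} has membrane time $\tau_m$, synaptic time $\tau_d$, drive $I>0$ and inhibitory weight $J>0$. We measure time in units of $\tau_m/\sqrt I$ and voltage in units of $\sqrt I$. Then
\begin{equation}
\dot v_i=1+v_i^2-\kappa_i y_i,\qquad
\tau\dot y_i=-y_i+\frac1{k_i}\sum_{j}\epsilon_{ji}\sum_n\delta\big(t-t_j(n)\big),
\label{net}
\end{equation}
with
\[
\kappa_i=Jk_i/\sqrt I,\qquad \tau=\tau_d\sqrt I/\tau_m .
\]
Here $\epsilon_{ji}$ is the adjacency matrix, $k_i=\sum_j\epsilon_{ji}$ is the in-degree, and $t_j(n)$ are the spike times. A neuron spikes when $v_i$ reaches $+\infty$ and restarts from $-\infty$. An isolated neuron has period $\pi$. With $v_i=-\cot\theta_i$ the first equation becomes
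\begin{equation}
\dot\theta_i=1-\kappa_iy_i\sin^2\theta_i ,
\label{theta}
\end{equation}
and spikes occur at $\theta_i\in\pi\mathbb Z$.

\subsection{The mean-field model}

In the degree-based MF each neuron samples the whole population:
\begin{equation}
\dot v_i=1+v_i^2-\kappa_iY,\qquad \tau\dot Y=-Y+R,\qquad
R=\Big\langle\sum_n\delta\big(t-t_j(n)\big)\Big\rangle .
\label{mf}
\end{equation}
The neurons are labelled by the points of a probability space, and $\av{\cdot}$ is the average over it. This includes both finite globally coupled networks and the continuum limit. Sets of neurons of measure zero are ignored, and $\|\cdot\|$ is the supremum norm.

The three-variable model of Ref.~\cite{bi2020} is the reduction of \eqref{mf} for a Lorentzian $\kappa$. We assume instead that the infimum $\kappa_-$ and the supremum $\kappa_+$ of $\kappa$ satisfy $0<\kappa_-\le\kappa_+<\infty$.

\subsection{Indicators}

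A \emph{locked state} is a $T$-periodic solution in which each neuron fires exactly once per period. The firing times $t_i$ are arbitrary, so cluster states and splay states are included. We call it \emph{stable} if it is an exponentially attracting fixed point of a Poincar\'e map, in the supremum norm of the phases and synaptic fields.

In the \emph{asynchronous state} of the continuum, $Y=Y^*$ is constant and the neurons fire at rates
\[
\nu(\kappa)=\frac1\pi\sqrt{\max(1-\kappa Y^*,0)},\qquad Y^*=\av{\nu}.
\]
By monotonicity this has a unique solution, and $0<Y^*<1/\kappa_-$. We write $\av{f}_\nu=\av{\nu f}/Y^*$ for the average weighted by the firing rate.

We measure the structural heterogeneity by
\begin{equation}
H_+=\Big\langle\frac{\kappa_+}{\kappa}\Big\rangle=\frac{k_{\max}}{k_H},\qquad
H_-=\Big\langle\frac{\kappa}{\kappa-\kappa_-}\Big\rangle_\nu\in(1,\infty].
\label{H}
\end{equation}
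The first indicator depends only on the shape of the in-degree distribution. The critical value of both will turn out to be $2$.

\section{Linear stability of the asynchronous state}

In the continuum, the mean voltage $V_\kappa$ and rate $R_\kappa$ of the neurons with coupling $\kappa$ obey \cite{montbrio2015,laing2021}
\[
\dot R_\kappa=2R_\kappa V_\kappa,\qquad \dot V_\kappa=1+V_\kappa^2-\pi^2R_\kappa^2-\kappa Y .
\]
A perturbation $\delta Y e^{\Lambda t}$ of the asynchronous state gives $\delta R_\kappa=-2\kappa\nu\,\delta Y/(\Lambda^2+4\pi^2\nu^2)$. For active neurons $4\pi^2\nu^2=4-4\kappa Y^*$. The secular equation is therefore
\begin{equation}
D_\tau(\Lambda):=1+\tau\Lambda-\tfrac12 f(\zeta)=0,\qquad
f(\zeta)=\Big\langle\frac{\kappa}{\kappa-\zeta}\Big\rangle_\nu,\qquad
\zeta=\frac{\Lambda^2+4}{4Y^*}.
\label{secular}
\end{equation}
We call the state \emph{unstable} if $D_\tau$ has a zero with ${\rm Re}\,\Lambda>0$. We call it \emph{spectrally stable} if $D_\tau$ extends continuously to ${\rm Re}\,\Lambda\ge0$ and has no zero there. We say that the distribution of $\kappa$ is \emph{regular} if it has a H\"older continuous density on $\mathbb R$ that is positive on $(\kappa_-,\kappa_+)$.

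\begin{theorem}\label{async}
(a) If the distribution is regular and $H_-<2$, the asynchronous state is spectrally stable for all sufficiently small $\tau>0$.

(b) If $H_->2$, it is unstable for all sufficiently small $\tau>0$. As $\tau\to0$, the angular frequency of the growing mode tends to a value $\omega_0\in[\sqrt2,2)$.
\end{theorem}

The proof follows the standard treatment of Landau damping in oscillator populations \cite{strogatz1992}.

\begin{proof}
(a) The function $f$ is the Cauchy integral of a H\"older density. This density is positive on $(\kappa_-,\kappa_a)$ and zero elsewhere, where $\kappa_a=\min(\kappa_+,1/Y^*)$. By the Plemelj--Privalov theorem, $f$ is continuous up to the real axis from either side, and its imaginary part there is $\pm\pi$ times the density. The half-plane ${\rm Re}\,\Lambda>0$ is mapped onto the complement of $(-\infty,1/Y^*]$, so $D_0$ is continuous on ${\rm Re}\,\Lambda\ge0$.

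The function $D_0$ has no zero there. Indeed, ${\rm Im}\,f\neq0$ for nonreal $\zeta$ and for $\zeta\in(\kappa_-,\kappa_a)$. For $\zeta\ge\kappa_a$ we have $f<0$, and for $\zeta\le\kappa_-$ we have $f\le H_-<2$.

Choose $r$ such that $|f|<1$ for $|\Lambda|\ge r$. Then ${\rm Re}\,D_\tau>1/2$ for such $\Lambda$ in the half-plane. On the remaining compact half-disc $|D_0|$ has a positive minimum, so $D_\tau=D_0+\tau\Lambda$ does not vanish for small $\tau$.

(b) On $[0,\kappa_-)$ the function $f$ increases from $1$ to $H_-$. Hence $f(\zeta_0)=2$ at some $\zeta_0\in(0,\kappa_-)$, where $f$ is analytic and $f'>0$. This gives a simple zero $\Lambda=i\omega_0$ of $D_0$, with $\omega_0^2=4(1-\zeta_0Y^*)<4$. By the implicit function theorem it continues to
\[
\Lambda=i\omega_0+\frac{4Y^*}{f'(\zeta_0)}\,\tau+O(\tau^2),
\]
which has positive real part. Active neurons have $\kappa\le1/Y^*$, so $2=f(\zeta_0)\ge1/(1-\zeta_0Y^*)$. This gives $\omega_0^2\ge2$.
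\end{proof}

For equal in-degrees $\zeta_0=\kappa/2$. The collective mode then oscillates at the firing rate of a hypothetical neuron with half the in-degree. For the parameters of Ref.~\cite{bi2020} ($K=1000$, $I=0.25\sqrt K$, $J=1/\sqrt K$, $\tau_m=15$ ms) this rate is about $44$ Hz, in the slow gamma band.

\section{Locked states}

\subsection{High structural heterogeneity}

We prove the necessity of \eqref{law} in a form that also covers partially locked rhythms.

\begin{theorem}\label{nec}
Let $\tau>0$. Consider a solution of \eqref{mf} in which $R$ and $Y$ are $T$-periodic, and let $m=\int_0^TR\,dt$ be the mean number of spikes per neuron and cycle. Let $\mathcal L$ be a set of neurons of positive measure, each firing exactly at the times $t_i+T\mathbb Z$. Let $\kappa_{\mathcal L}$ be the supremum of their couplings. Then
\begin{equation}
\Big\langle \mathbf 1_{\mathcal L}\Big(\frac{\kappa_{\mathcal L}}{\kappa}-1\Big)\Big\rangle<m .
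\label{band}
\end{equation}
In particular, a locked state can exist only if $H_+<2$.
\end{theorem}

The last statement is the case in which $\mathcal L$ is the whole population, so that $m=1$. The proof of \eqref{band} takes the rest of this subsection. We use throughout that $Y$ is bounded above and below by positive constants, and that $\int_0^TY\,dt=m$.

\emph{Reduction to a Hill equation.} The classical substitution $v_i=-\dot\phi_i/\phi_i$ gives
\begin{equation}
\ddot\phi_i+\phi_i=\kappa_iY\phi_i ,
\label{hill}
\end{equation}
and the spikes are the zeros of $\phi_i$. Define
\[
Q(w)=\int(w^2-\dot w^2)\,dt ,
\]
where integrals without limits are over one period. For $i\in\mathcal L$, $\phi_i$ vanishes at $t_i$ and $t_i+T$ and has no zero in between. It is thus the Dirichlet ground state of \eqref{hill}, and
\begin{equation}
Q(w)\le\kappa_i\int Yw^2\,dt\qquad\text{for all } w\in H^1_0(t_i,t_i+T),
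\label{ground}
\end{equation}
with equality for $w=\phi_i$. In particular $Q(\phi_i)>0$, so $T>\pi$ by Wirtinger's inequality.

Let $\lambda$ be the maximum of $Q(\psi)/\int Y\psi^2dt$ over nonzero $H^1$ functions with $\psi(t+T)=-\psi(t)$. It is attained, by compactness. Each $\phi_i$ extends antiperiodically, so
\begin{equation}
\lambda\ge\kappa_{\mathcal L}>0 .
\label{top}
\end{equation}
A maximizer $\psi$ is $C^1$ and solves $\ddot\psi+\psi=\lambda Y\psi$. We normalize it by $\int Y\psi^2dt=m$, so that $Q(\psi)=\lambda m$.

Being antiperiodic, $\psi$ has a zero $z$. The antiperiodic extension of $|\psi|$ from $[z,z+T]$ is again a maximizer, and so it solves the same equation. A zero in $(z,z+T)$ would then be double, which is impossible. We may therefore take
\[
\psi>0\ \text{ on }(z,z+T),\qquad \sigma:=\dot\psi(z)=-\dot\psi(z+T)>0 .
\]

The first lemma says that a neuron whose coupling is far below $\lambda$ must fire where $|\psi|$ is large.

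\begin{lemma}\label{point}
For every $i\in\mathcal L$,
\begin{equation}
\frac{\lambda}{\kappa_i}\le1+\psi(t_i)^2 ,
\label{pointwise}
\end{equation}
and the inequality is strict if $\psi(t_i)\neq0$.
\end{lemma}

\begin{proof}
Take $t_i\in[z,z+T)$ and put $a=\psi(t_i)$. If $a=0$, use $w=\psi$ in \eqref{ground}. If $a>0$, define on $[z,z+T]$
\[
\chi(t)=\min(|t-t_i|,\pi),\qquad \Psi=\psi-ae^{{\rm i}\chi},\qquad w=|\Psi| .
\]
Then $w(t_i)=0$ and $w(z)=w(z+T)=a$. The $T$-periodic extension of $w$ is thus admissible in \eqref{ground}.

The function $g=\cos\chi$ is $C^1$. It satisfies $\ddot g+g=0$ for $|t-t_i|<\pi$ and $\ddot g+g=-1$ for $|t-t_i|>\pi$. Set
\[
B=-\int_z^{z+T}\psi\,(\ddot g+g)\,dt\ge0,\qquad G=-g(z)-g(z+T).
\]
If one endpoint of the interval is farther than $\pi$ from $t_i$, then $g=-1$ there, so $G\ge0$ and $B>0$. Otherwise the two distances $d_1,d_2$ lie in $(0,\pi]$ and $d_1+d_2=T>\pi$, so $G=-\cos d_1-\cos d_2>0$. In both cases $B,G\ge0$, and they are not both zero.

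Since $|\dot w|\le|\dot\Psi|$ and $|\dot\chi|\le1$, an integration by parts gives
\begin{equation}
Q(w)\ge Q(\psi)-2a\int_z^{z+T}(\psi g-\dot\psi\dot g)\,dt+a^2\int_z^{z+T}(1-\dot\chi^2)\,dt\ \ge\ \lambda m+2aB .
\label{Qw}
\end{equation}
The equation for $\psi$ and two integrations by parts give
\[
\lambda\int_z^{z+T}Y\psi g\,dt=\int_z^{z+T}(\ddot\psi+\psi)g\,dt=\sigma G-B .
\]
As $w^2=\psi^2-2a\psi g+a^2$, it follows that
\begin{equation}
\lambda\int Yw^2dt=\lambda m(1+a^2)+2aB-2a\sigma G .
\label{Yw}
\end{equation}
Inserting \eqref{Qw} and \eqref{Yw} in \eqref{ground}, we find
\[
\frac{\lambda}{\kappa_i}\le1+\frac{\lambda ma^2-2a\sigma G}{\lambda m+2aB}<1+a^2 .\qedhere
\]
\end{proof}

The second lemma says that $\psi^2$ has the same average against the spikes as against the synaptic field. Here the exponential shape of the synapse is essential, and the synaptic time drops out.

\begin{lemma}\label{filter}
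For every $\tau>0$ one has $\int\psi^2R\,dt=m$.
\end{lemma}

\begin{proof}
We have $R=Y+\tau\dot Y$ as measures, and $\psi^2$ is $C^1$ and $T$-periodic. Hence
\[
\int\psi^2R\,dt=m-2\tau\int Y\psi\dot\psi\,dt
=m-\frac{\tau}{\lambda}\int\frac{d}{dt}\big(\dot\psi^2+\psi^2\big)\,dt=m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
The spikes of the neurons in $\mathcal L$ are part of $R$. By \eqref{top} and the two lemmas,
\[
\Big\langle \mathbf 1_{\mathcal L}\Big(\frac{\kappa_{\mathcal L}}{\kappa}-1\Big)\Big\rangle
\le\big\langle\mathbf 1_{\mathcal L}\,\psi(t_i)^2\big\rangle\le\int\psi^2R\,dt=m .
\]
If the middle term is positive, the first inequality is strict by Lemma \ref{point}. If it vanishes, the second is strict.
\end{proof}

Inequality \eqref{band} also constrains rhythms with cycle skipping. Suppose that $m\le1$ and that all neurons outside $\mathcal L$ have $\kappa\ge\kappa_{\mathcal L}$. These neurons contribute nonpositive terms to $\av{\kappa_{\mathcal L}/\kappa-1}$, so this average is less than $1$. The locked band therefore ends below the in-degree $2k_H$.

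\subsection{Low structural heterogeneity}

When $H_+<2$, the quantities
\begin{equation}
q_i=\sqrt{\frac1{\kappa_i}-\frac12\Big\langle\frac1\kappa\Big\rangle},\qquad
u_i=\frac{q_i}{\av q},\qquad \Omega=\frac1{\av q^2}
\label{profile}
\end{equation}
are real, bounded, and bounded away from zero.

\begin{theorem}\label{suf}
If $H_+<2$, there is $\tau_0>0$ such that for every $\tau\in(0,\tau_0)$ the model \eqref{mf} has a stable locked state. Its period and firing times are
\begin{equation}
T=\pi+\Omega\tau^2+O(\tau^3),\qquad t_i={\rm const}-\tau u_i+O(\tau^2).
\label{asym}
\end{equation}
\end{theorem}

Note that the coupling is not assumed to be weak. The reduction below works because, during a brief volley, all neurons are close to their spike, where \eqref{theta} is insensitive to the input.

\begin{proof}
Write the firing times within a volley as ${\rm const}+\tau x_i$, with $\av x=0$. Proposition \ref{map} of Appendix B shows that, from one volley to the next,
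\[
x\mapsto x+\tau\Phi(x)+O(\tau^2),\qquad \Phi=F-\av F,\qquad
F_i(x)=\kappa_i\big[(1-x_i)^2+\av{x^2}+1\big].
\]
By that proposition it suffices to find a zero of $\Phi$ whose linearization $L$, on functions of zero mean, has its spectrum in the open left half-plane.

\emph{The zero.} Take $x^*=1-u$, which has zero mean, and set $U=\av{u^2}=1+\av{x^{*2}}$. From \eqref{profile} we get $\av{q^2}=\av{1/\kappa}/2$, and so $q_i^2+\av{q^2}=1/\kappa_i$. Therefore
\begin{equation}
F_i(x^*)=\kappa_i(u_i^2+U)=\Omega ,
\label{Omega}
\end{equation}
and $\Phi(x^*)=0$.

\emph{Reduction to eigenvalues.} The linearization is $L\xi=-2\kappa(u\xi+\av{u\xi})-c$, where the constant $c$ makes the mean vanish. Let ${\rm Re}\,\Lambda>-2\inf(\kappa u)$ and $\av h=0$. The equation $(\Lambda-L)\xi=h$ is equivalent to
\begin{equation}
\xi=\frac{h-2\kappa p-c}{\Lambda+2\kappa u},\qquad \av{\xi}=0,\qquad\av{u\xi}=p .
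\label{two}
\end{equation}
This is a $2\times2$ linear system for the constants $(p,c)$. Its determinant vanishes exactly when $\Lambda$ is an eigenvalue, and otherwise $\Lambda-L$ has a bounded inverse. It remains to exclude eigenvalues with ${\rm Re}\,\Lambda\ge0$.

\emph{No unstable eigenvalue.} Suppose $L\xi=\Lambda\xi$ with ${\rm Re}\,\Lambda\ge0$. Put
\[
\mu=\Lambda/\Omega,\qquad c'=c/\Omega,\qquad d=\mu(u^2+U)+2u .
\]
Dividing the eigenvalue equation by $\kappa$ and using \eqref{Omega}, we obtain
\[
d\,\xi=\beta-c'u^2,\qquad \beta=-2\av{u\xi}-c'U .
\]
The average of this equation is $\mu\av{u^2\xi}+2\av{u\xi}=\beta-c'U$, that is, $\mu\av{u^2\xi}=2\beta$.

Let $M_n=\av{u^n/d}$. Since ${\rm Re}\,d>0$, we have $M_0\neq0$, and the condition $\av\xi=0$ reads $\beta=c'M_2/M_0$. Now multiply the equation for $\xi$ by $\bar\mu\bar\xi$ and average:
\begin{equation}
|\mu|^2\av{(u^2+U)|\xi|^2}+2\bar\mu\av{u|\xi|^2}=-2c'\bar\beta=-2|c'|^2\,\overline{M_2/M_0}.
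\label{energy}
\end{equation}
The left side has nonnegative real part. For any two neurons $i,j$, each term in the expansion of ${\rm Re}(d_i\bar d_j)$ is nonnegative, and the term $4u_iu_j$ is positive. Hence ${\rm Re}(M_2\bar M_0)$, which is the double average of $u_i^2\,{\rm Re}[1/(d_i\bar d_j)]$, is positive. Equation \eqref{energy} then forces $c'=0$. Thus $\beta=0$ and $\xi=0$.

The spectrum of $L$ is compact, so $\|e^{sL}\|\le C_0e^{-2\gamma s}$ for some $C_0,\gamma>0$. Proposition \ref{map} now gives the stable locked state and \eqref{asym}.
\end{proof}

Theorems \ref{nec} and \ref{suf} together prove the criterion \eqref{law}. For example:
\begin{itemize}
\item Two groups of equal size can lock if and only if the ratio of their in-degrees is less than $3$.
\item A uniform distribution on $[(1-s)K,(1+s)K]$ can lock if and only if $(1+s)\,{\rm artanh}\,s<2s$, that is, for $s$ below about $0.66$.
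\item If a positive fraction of the neurons, however small, has at least twice the mean in-degree, there is no locked state. This follows from $k_H\le\av k$.
\end{itemize}

\section{Coexistence of the locked and asynchronous states}

Theorems \ref{async}, \ref{nec} and \ref{suf} give the following classification.

\begin{corollary}\label{coex}
Let the distribution of $\kappa$ be regular, with $H_-\neq2$. In the MF, a stable locked state coexists with a spectrally stable asynchronous state for all sufficiently small $\tau>0$ if and only if
\begin{equation}
H_+<2\qquad\text{and}\qquad H_-<2 .
\label{both}
\end{equation}
\end{corollary}

The two conditions pull in opposite directions. If $k_{\max}\le2k_{\min}$, then $H_+<2$. But in that case $\kappa/(\kappa-\kappa_-)>2$ for all $\kappa<\kappa_+$, so $H_->2$. For such narrow distributions and short synaptic times, the locked state is stable and the asynchronous state is not. The latter is the opposite of what happens in the Lorentzian model of Ref.~\cite{bi2020}, where the focus is stable for the shortest synaptic times.

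The conditions are nevertheless compatible. Consider the density proportional to $(\kappa-\kappa_-)(\kappa_+-\kappa)$, with $\kappa_+=5\kappa_-\le\pi$. Direct integration gives
\[
H_+=\tfrac{15}{32}(12-5\ln5)\simeq1.85 .
\]
Since $Y^*<1/\pi\le1/\kappa_+$, the ratio $\nu(\kappa)/\sqrt{\kappa_+-\kappa}$ is increasing. Replacing the weight $\nu$ by $\sqrt{\kappa_+-\kappa}$ can therefore only increase the average of the decreasing function $\kappa/(\kappa-\kappa_-)$. With the new weight, $X=(\kappa-\kappa_-)/(4\kappa_-)$ has the Beta$(2,5/2)$ distribution, for which the mean of $1/X$ is $7/2$. Hence $H_-\le1+7/8<2$.

Examples also exist at any coupling $\kappa_0$. Give weight $1-\varepsilon$ to a parabolic density on $[(1-\varepsilon)\kappa_0,(1+\varepsilon)\kappa_0]$, and weight $\varepsilon$ to a parabolic density on $[0.4\kappa_0,1.1\kappa_0]$. As $\varepsilon\to0$, $H_+\to1.1$ and $H_-\to5/3$. So \eqref{both} holds for small $\varepsilon$: a thin tail reaching below half the typical in-degree is enough.

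\section{Conclusions}

For identical QIF neurons with undelayed exponential inhibition, the possibility of a fully locked rhythm in the degree-based MF is decided by the single number $k_{\max}/k_H$. If it is at least $2$, no choice of drive, coupling or synaptic time produces a locked state. If it is less than $2$, every sufficiently fast synapse does. By \eqref{asym} the frequency then tends to $\sqrt I/(\pi\tau_m)$, which is about $60$ Hz for the parameters of Ref.~\cite{bi2020}, as observed there. The minimal synaptic time of the Lorentzian model is therefore not a general property of the fast rhythm. It is absent for all distributions satisfying \eqref{law} and, by Appendix A, for large Erd\"os-R\'enyi networks.

These results have limits. Theorem \ref{nec} does not exclude partially locked or aperiodic oscillations, nor periodic patterns with several spikes per neuron. We have not estimated $\tau_0$. The stability proved for the asynchronous state is spectral, and we have not constructed the fluctuation-driven slow rhythm itself, which requires the input noise treated in Refs.~\cite{divolo2022,goldobin2025}. Finally, Lemma \ref{filter} is specific to exponential synapses, and it would be interesting to know how a delay or a rise time changes the bound.

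\appendix

\section{Sparse random and Erd\"os-R\'enyi networks}

We return to the network \eqref{net}. Given the in-degrees, let each neuron $i$ choose its $k_i$ presynaptic partners uniformly among the $N$ neurons, independently of the other neurons. Self-connections are allowed for simplicity. As $N\to\infty$ we assume the following.
\begin{itemize}
\item The mean in-degree satisfies $K\ge N^\alpha$ for some fixed $\alpha>0$.
\item The empirical distribution of the $\kappa_i$ converges to a distribution $P$ as in Sec.~II B, and $\kappa_--o(1)\le\kappa_i\le\kappa_++o(1)$ uniformly in $i$.
\end{itemize}
Thus $k_i/K$ is bounded above and away from zero, and the total coupling $JK/\sqrt I$ has a finite limit. This differs from the balanced scaling, in which it grows as $K^{1/4}$. Erd\"os-R\'enyi networks, conditioned on their in-degrees, satisfy these assumptions with probability tending to one. For them $P$ is a point mass and $H_+=1$.

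\begin{theorem}\label{sparse}
Let $H_+$ be computed from $P$.

(a) If $H_+\ge2$, then for each fixed $\tau>0$ the probability that \eqref{net} has a locked state tends to zero.

(b) If $H_+<2$, there is $\tau_0>0$, independent of $N$, such that with probability tending to one \eqref{net} has a stable locked state for every $\tau\in(0,\tau_0)$.
\end{theorem}

\begin{proof}
Let $W_{ij}=\epsilon_{ji}/k_i$ and $\Pi_{ij}=1/N$, and write $\|\cdot\|_2$ for the spectral norm. With probability tending to one,
\begin{equation}
\|W-\Pi\|_2\le K^{-1/3},\qquad \|(W-\Pi)h\|=o(1),
\label{conc}
\end{equation}
for any prescribed sequence of uniformly bounded vectors $h$.

The second bound follows from Hoeffding's inequality for sampling without replacement \cite{hoeffding1963} and a union bound. For the first we use the matrix Bernstein inequality \cite{tropp2012}. It states that independent centred $N\times N$ matrices with $\|X_i\|_2\le\rho$, such that $\sum\mathbb EX_iX_i^T$ and $\sum\mathbb EX_i^TX_i$ have norm at most $\sigma^2$, satisfy
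\[
\mathbb P\Big(\big\|\textstyle\sum X_i\big\|_2\ge r\Big)\le2N\exp\Big(-\frac{r^2}{2\sigma^2+2\rho r/3}\Big).
\]
Let $X_i$ consist of the $i$th row of $W-\Pi$, with zeros elsewhere. Then $\|X_i\|_2^2\le1/k_i$, and the first sum is diagonal with entries at most $1/k_i$. By symmetry, $\|\mathbb EX_i^TX_i\|_2\le1/[k_i(N-1)]$. Hence $\rho^2$ and $\sigma^2$ are $O(1/K)$, and we take $r=K^{-1/3}$.

(a) Suppose that a sequence of networks with $N\to\infty$ and $\|W-\Pi\|_2\to0$ has locked states, with periods $T_N$ and firing times $t_i=T_Np_i$, where $p_i\in\mathbb R/\mathbb Z$. Inequality \eqref{ground} holds with $y_i$ in place of $Y$, and $\int y_i\,dt=1$. Testing it with a half-period sine gives $T_N(1-\pi^2/T_N^2)\le2\kappa_i$, and we also have $T_N>\pi$. Along a subsequence, $T_N$ therefore converges to some $T\ge\pi$, and the empirical distribution of $(\kappa_i,p_i)$ converges to a measure $\varrho$ with first marginal $P$.

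As a function of $t/T_N$, the field $y_i$ has Fourier coefficients
\[
\frac{\sum_jW_{ij}e^{-2\pi{\rm i}np_j}}{T_N+2\pi{\rm i}n\tau}.
\]
Let $Y$ be the periodic field generated by $\varrho$. The sum $\sum_n|T_N+2\pi{\rm i}n\tau|^{-2}$ converges uniformly in $N$. By Parseval's identity, the average over $i$ of $\|y_i-Y\|_{L^2}^2$ then tends to zero.

Consequently every point $(\kappa,p)$ in the support of $\varrho$ is a limit of neurons for which $y_i\to Y$ in $L^2$. Their solutions of the Hill equation, normalized by $\phi_i(t_i)=0$ and $\dot\phi_i(t_i)=1$, converge in $C^1$. The limit is a nontrivial solution of \eqref{hill}. It is nonnegative on $[Tp,Tp+T]$ and vanishes at both ends, so it has no interior zero. Thus $\varrho$ defines a locked state of \eqref{mf}, contradicting Theorem \ref{nec}.

(b) Define $u$ and $x^*=1-u$ by \eqref{profile}, using the empirical distribution. For large $N$, $u$ is bounded above and away from zero uniformly in $N$. We check the hypotheses of Proposition \ref{map} with constants independent of $N$. We have $\Phi_\Pi(x^*)=0$. Applying \eqref{conc} to $x^*$ and $x^{*2}$ gives $\|\Phi_W(x^*)\|=o(1)$.

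Up to subtraction of the mean, the linearizations at $x^*$ satisfy $L_W=L_\Pi+A_1+A_2$, where
\[
A_1\xi=-2\kappa\,[(W-\Pi)x^*]\,\xi,\qquad
A_2\xi=2\kappa\big[(W-\Pi)(x^*\xi)+u\,(W-\Pi)\xi\big].
\]
By \eqref{conc}, $A_1$ is $o(1)$ in both operator norms, while $\|A_2\|\le C$ and $\|A_2\|_2\le CK^{-1/3}$.

The resolvent of $L_\Pi$ is given by \eqref{two}. The coefficients of that $2\times2$ system converge, locally uniformly in $\Lambda$, to those for $P$. By the proof of Theorem \ref{suf}, the limiting determinant has no zero in some half-plane ${\rm Re}\,\Lambda\ge-2\gamma$, with $0<\gamma<\inf(\kappa u)/2$. Large $|\Lambda|$ are handled by the Neumann series. Hence, for large $N$, the resolvent of $L_\Pi$ is bounded on this half-plane in both norms, uniformly in $N$. The same then holds for the resolvent $\mathcal R$ of $L_\Pi+A_1$.

Fix an integer $n>3/(2\alpha)$. Then
\[
\|(\mathcal RA_2)^n\|\le\sqrt N\,\|\mathcal RA_2\|_2^n\le\sqrt N\,(CK^{-1/3})^n\to0 .
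\]
The lower powers of $\mathcal RA_2$ are bounded. So $(\Lambda-L_W)^{-1}=(1-\mathcal RA_2)^{-1}\mathcal R$ is uniformly bounded in the supremum norm on the half-plane. Since $\|L_W\|\le C$, Cauchy's formula on a fixed contour gives $\|e^{sL_W}\|\le C_0e^{-2\gamma s}$, with $C_0$ independent of $N$. Proposition \ref{map} applies.
\end{proof}

\section{The return map for fast synapses}

We treat the network and the MF together. Let $\av{\cdot}_i$ denote the average over the presynaptic partners $j$ of neuron $i$. It is given by $W$ in \eqref{net}, and it is the population average in \eqref{mf}. On functions of zero mean define
\[
F_{W,i}(x)=\kappa_i\big\langle(x_j-x_i+1)^2+1\big\rangle_i,\qquad \Phi_W=F_W-\av{F_W}.
\]
In the MF these reduce to the $F$ and $\Phi$ of Sec.~IV B.

\begin{proposition}\label{map}
Let $\av{x^*}=0$, and suppose that $L=D\Phi_W(x^*)$ satisfies $\|e^{sL}\|\le C_0e^{-2\gamma s}$ for $s\ge0$, with $\gamma>0$. There are $\varepsilon_0,\tau_0>0$, depending only on $C_0$, $\gamma$ and upper bounds for $\|\kappa\|$ and $\|x^*\|$, with the following property. If $\varepsilon:=\|\Phi_W(x^*)\|\le\varepsilon_0$ and $0<\tau<\tau_0$, there is a stable locked state with
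\[
t_i={\rm const}+\tau x_i^*+O(\tau^2+\tau\varepsilon),\qquad
T=\pi+\tau^2\av{F_W(x^*)}+O(\tau^3+\tau^2\varepsilon).
\]
\end{proposition}

\begin{proof}
We use the Poincar\'e section $\av\theta=-\pi/2$, with coordinates
\[
\theta_i=-\pi/2-\tau x_i,\qquad\av x=0,\qquad y_i=\tau^2b_i .
\]
In the MF, $b$ is a single number. We let $(x,b)$ range over a fixed ball. We write $O_L(\tau^n)$ for a function of $(x,b)$ whose norm and Lipschitz constant are both at most $C\tau^n$, with $C$ depending only on the ball and on $\|\kappa\|$.

\emph{One cycle.} Start at $t=-\pi/2$. Put $s=t/\tau$, $\ell=\pi/(2\tau)$ and $\theta_i=\tau(s-\xi_i(s))$, and consider $s\in[-\ell,\ell+1]$. While $\xi$ stays bounded and $\tau$ is small, the phases stay in $(-\pi,\pi)$. Each phase then crosses zero exactly once, at some $s=s_i$, because $\dot\theta_i=1$ at every crossing. Equation \eqref{theta} becomes
\begin{equation}
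\xi_i(s)=x_i+\tau\Gamma_i(s),\qquad s_i=x_i+\tau\Gamma_i(s_i),\qquad
\Gamma_i(s)=\kappa_i\int_{-\ell}^s\eta_i(s')\,S\big(s'-\xi_i(s')\big)\,ds',
\label{integral}
\end{equation}
where
\[
S(z)=\frac{\sin^2\tau z}{\tau^2},\qquad
\eta_i(s)=\tau y_i=\tau^3b_ie^{-(s+\ell)}+\big\langle e^{-(s-s_j)}\mathbf 1_{s>s_j}\big\rangle_i .
\]

We use three elementary facts.
\begin{enumerate}
\item[(i)] $S(z)\le\min(z^2,\tau^{-2})$ and $|S'(z)|\le\min(2|z|,\tau^{-1})$.
\item[(ii)] $|S(z)-z^2|\le\tau^2z^4/3$ and $|S'(z)-2z|\le4\tau^2|z|^3/3$.
\item[(iii)] The map $s_j\mapsto e^{-(s-s_j)}\mathbf 1_{s>s_j}$ is bounded and Lipschitz from bounded intervals into $L^1((1+s^4)\,ds)$.
\end{enumerate}
By (i) and (iii), $\Gamma$ is bounded and Lipschitz in $\xi$, in the $s_j$, in $b$ and in its upper limit, on bounded sets of $\xi$, $s_j$ and $b$, uniformly in $\tau$. For small $\tau$, \eqref{integral} is thus a contraction for the unknowns $(\xi,(s_i))$. Its solution satisfies
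\[
\xi_i(s)-x_i=O_L(\tau),\qquad s_i-x_i=O_L(\tau),
\]
uniformly in $i$ and $s$.

The trajectory returns to the section, modulo $\pi$, at $s=\ell+\delta$, where $\delta=\av{\xi(\ell+\delta)}$. By the same contraction argument, $\delta=O_L(\tau)$.

We now evaluate $\Gamma_i(\ell+\delta)$. By (i), the term containing $b_i$ contributes $O_L(\tau)$. In the other term, (ii) and (iii) allow us to replace $S(s'-\xi_i(s'))$ by $(s'-x_i)^2$ with an error $O_L(\tau)$. Extending the integral to $+\infty$ adds an exponentially small error. Finally,
\[
\int_{s_j}^\infty e^{-(s-s_j)}(s-x_i)^2\,ds=(s_j-x_i+1)^2+1,
\]
and $s_j=x_j+O_L(\tau)$. Therefore $\Gamma(\ell+\delta)=F_W(x)+O_L(\tau)$.

The new coordinates are $x^+=\xi(\ell+\delta)-\delta$ and $b^+=\tau^{-3}\eta(\ell+\delta)$, and the latter is exponentially small. Thus
\begin{equation}
x^+=x+\tau\Phi_W(x)+O_L(\tau^2),\qquad b^+=O_L(\tau^2).
\label{return}
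\end{equation}
The return time is $\pi+\tau\delta=\pi+\tau^2\av{F_W(x)}+O(\tau^3)$.

\emph{The fixed point.} Introduce the norm $|\xi|_*=\sup_{s\ge0}e^{2\gamma s}\|e^{sL}\xi\|$, which satisfies $\|\xi\|\le|\xi|_*\le C_0\|\xi\|$. In this norm $|e^{\tau L}|_*\le e^{-2\gamma\tau}$, and so
\[
|1+\tau L|_*\le1-2\gamma\tau+C\tau^2 .
\]
Consider the ball $\max(|x-x^*|_*,\|b\|)\le r$. Since $\Phi_W$ is quadratic, $\Phi_W(x)-L(x-x^*)$ has Lipschitz constant at most $Cr$ there. Choosing first $r$ and then $\tau_0$ small, the map \eqref{return} has Lipschitz constant at most $1-\gamma\tau$ on the ball.

The map moves the centre $(x^*,0)$ by at most $C\tau(\varepsilon+\tau)$. For small $\varepsilon_0$ and $\tau_0$ it therefore sends the ball into itself. The contraction principle gives an exponentially attracting fixed point within $O(\varepsilon+\tau)$ of $(x^*,0)$. Each neuron fires once per return, at $t_i=\tau s_i$, so this is a locked state with the stated period and firing times.
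\end{proof}

\end{document}
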